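# Peak Age of Information without Timestamps: What the Queuing Pattern Reveals in a Tandem of M/M/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peak Age of Information (PAoI) of an update is normally measured by comparing clocks at the two ends of its route. In tandem queues, its distribution can be derived by conditioning on the nodes at which the update was queued. We ask how much this queuing pattern, one bit per packet and per node, says about the PAoI that actually occurred. We consider a Poisson source and $K\ge 8$ First Come First Serve (FCFS) exponential nodes in steady state, with known rates and with loads bounded away from 0 and 1. The variance of the PAoI is then of order $K$. We prove that, given the patterns of $m$ consecutive packets including the one of interest, the minimum mean square error is of order $K/m+\log K$. The upper bound is attained by an explicit estimator that uses no clock, and the lower bound holds even if the receiver has a perfect one. Both bounds remain true if a stable deterministic processor follows the last node.

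## I. Introduction

Monitoring and control applications need recent information, and their requirements are often stated as a threshold on the PAoI. The distribution of the PAoI tells a designer how often the threshold is exceeded. A controller also needs to know *which* updates exceeded it. The usual solution is a timestamp, which requires synchronized clocks or a time measurement at every hop.

Chiariotti, Vikhrova, Soret and Popovski [1] derived the PAoI distribution for a wireless link followed by an edge processor. They split the packets into four cases, according to the nodes at which they are queued, and found that the conditional distributions differ. The case of a packet therefore carries information on its age. It can also be recorded without a clock, since each node only has to set one bit if its server is busy when the packet arrives. We call this bit a *mark*, and we ask how accurately the marks determine the PAoI on a route of $K$ nodes.

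A mark does not say how long the wait was, and it is independent of the service time that follows it. One might then expect each hop to add a fixed amount of uncertainty, leaving a mean square error of order $K$. This is true if the receiver looks at one packet. If it also uses the marks of neighboring packets, the error falls to order $\log K$.

For a stationary tandem of exponential nodes with a Poisson source and loads bounded away from 0 and 1, our contributions are the following:

- We determine the minimum mean square error up to constant factors, for every $K\ge8$ and every number $m$ of observed packets. It is of order $K/m+\log K$, and the service rates may differ between nodes.
- We give an explicit estimator with this error. It can be applied as soon as the packet is delivered.
- For equal loads $\rho$, we show that the marks of the packet alone leave a fraction of the variance that tends to $1/(2-\rho)$ as $K$ grows.

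Sec. II reviews earlier work, and Sec. III gives the model and the main theorem. Sec. IV analyzes a single node. Secs. V and VI prove the upper and lower bounds for the tandem. Sec. VII draws design consequences, and Sec. VIII concludes.

## II. Related work

Work on the age in tandem queues has concentrated on distributions and averages. The extended waiting time, whose sign is our mark, is used in [1] for two nodes and in [2] to bound the average age over $K$ nodes. The mean PAoI of other tandems is computed in [3]. We are not aware of work on how much of the realized age these signs determine.

Inferring delays from partial records is a classical subject. Larson's queue inference engine [4], [5] estimates the waiting times at one queue from the instants at which services start and end. We borrow its use of the conditional uniformity of event times in a busy period, but we observe no such instants. The closest work in aim is by Deshpande et al. [6], who correct the delay of a synchronization packet using the congestion marks that it collects along its path. The gain studied here comes from combining the marks of different packets.

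The form of our answer is familiar from clock synchronization. If the differences along the edges of a graph are observed with *independent additive* noise, the least squares error is an effective resistance [7]. It grows linearly on a line and logarithmically on a planar grid [8, Sec. 4]. We use the same averaging over paths, on the grid whose two axes are packets and nodes. Our observations, however, are signs of the unknown differences themselves, and the errors at different nodes are dependent. The main step is to show that they still add up as if they were uncorrelated.

The departure times of a tandem form a stationary last passage percolation model [9], and the marks are its geodesic tree. In the scaling limit of that model, Rahman and Virág [10] recover the difference of two Busemann functions from their two trees. Our result measures how well a single tree determines a passage time on the lattice.

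The upper bound uses a forward and backward martingale decomposition in the spirit of Lyons and Zheng [11], and a coupling due to Wilson [12]. The lower bound is a Mermin–Wagner argument in Cramér–Rao form. The idea of adapting the perturbation to hard constraints is due to Richthammer [13] and to Miłoś and Peled [14].

## III. System model

Packets $i\in\mathbb Z$ are generated with independent exponential gaps of rate $\lambda$. They cross $K$ FCFS nodes with infinite buffers, and the system is in steady state. The service times $S_{i,j}$ are independent of each other and of the source, and are exponential with rates $\mu_j$, where
$$\lambda<\mu_{\min}\le\mu_j\le\mu_{\max}.$$
We set $\alpha_j=\mu_j-\lambda$. The positive constants $c$ and $C$ depend only on $\lambda,\mu_{\min},\mu_{\max}$, and may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm and $\operatorname{sd}$ for the standard deviation.

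Let $G_{i,0}$ be the generation time of packet $i$ and $G_{i,j}$ its departure time from node $j$, so that
$$G_{i,j}=\max(G_{i-1,j},G_{i,j-1})+S_{i,j}.$$
As in [1], the interarrival time, system time and extended waiting time are
$$Y_{i,j}=G_{i,j-1}-G_{i-1,j-1},\qquad T_{i,j}=G_{i,j}-G_{i,j-1},\qquad \Omega_{i,j}=T_{i-1,j}-Y_{i,j}.$$
They satisfy $\Omega_{i,j}=G_{i-1,j}-G_{i,j-1}$ and
$$T_{i,j}=S_{i,j}+[\Omega_{i,j}]^+,\qquad Y_{i,j+1}=S_{i,j}+[-\Omega_{i,j}]^+.\tag{1}$$
The variables $Y_{i,K+1}$ are the gaps seen by the receiver. With $T_i=\sum_jT_{i,j}$, the PAoI is
$$\Delta_i=G_{i,K}-G_{i-1,0}=Y_{i,1}+T_i.$$

**Theorem 1 (Burke, Reich).** *For each $j$, the sequence $\mathbf Y_j=(Y_{i,j})_{i\in\mathbb Z}$ is i.i.d. exponential with rate $\lambda$. For each $i$, the times $T_{i,1},\dots,T_{i,K}$ are independent exponentials with rates $\alpha_j$, and are independent of $(Y_{k,K+1})_{k\le i}$.*

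*Proof.* See [15, Secs. 2.1–2.2]. ∎

In particular, $\operatorname{Var}\Delta_i=\sum_j\alpha_j^{-2}+O(\sqrt K)$.

**Definition 1.** The *mark* of packet $i$ at node $j$ is $B_{i,j}=\mathbf 1\{\Omega_{i,j}>0\}$. Let $\mathcal B_m$ be the collection of all marks of packets $1,\dots,m$. For $1\le i\le m$, the minimum mean square errors without and with a clock at the receiver are
$$\mathcal E(i,m)=\mathbb E\operatorname{Var}(\Delta_i\mid\mathcal B_m),\qquad \mathcal E^+(i,m)=\mathbb E\operatorname{Var}\big(\Delta_i\mid\mathcal B_m,(Y_{k,K+1})_{k\le m}\big).$$

For $K=2$, the four values of $(B_{i,1},B_{i,2})$ are the cases $\mathcal A$–$\mathcal D$ of [1]. The choice $i=m$ corresponds to estimation at the moment of delivery.

**Theorem 2.** *For all $K\ge8$ and $1\le i\le m$,*
$$c\Big(\frac Km+\log K\Big)\le\mathcal E^+(i,m)\le\mathcal E(i,m)\le C\Big(\frac Km+\log K\Big).$$

The middle inequality is immediate. The other two are proved in Secs. IV–VI.

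**Corollary 2.1.** *Theorem 2 remains true if an FCFS processor with constant service time $D<1/\lambda$ follows node $K$, with $C$ also depending on $D$.*

*Proof.* The processor adds to $\Delta_i$ an $M/D/1$ system time, which has finite variance. This gives the upper bound. For packets up to $m$, the system times, marks and output gaps of the processor are functions of $(Y_{k,K+1})_{k\le m}$. The error is therefore still at least $\mathcal E^+(i,m)$. ∎

We will use the following variance bound twice.

**Lemma 1.** *Let $Z_i$ be functions of independent variables $\xi_k$, with $\|Z_i\|_4\le A$. Suppose that replacing $\xi_k$ by an independent copy changes $Z_i$ with probability at most $\epsilon(i-k)$. Then, for finitely supported deterministic weights $\theta_i$,*
$$\operatorname{sd}\Big(\sum_i\theta_iZ_i\Big)\le2A\Big(\sum_n\epsilon(n)^{1/4}\Big)\Big(\sum_i\theta_i^2\Big)^{1/2}.$$

*Proof.* By Hölder's inequality, the change in $Z_i$ has $L^2$ norm at most $2A\,\epsilon(i-k)^{1/4}$. Apply the Efron–Stein inequality and then Young's convolution inequality. ∎

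**Table I. Main notation.**

| Symbol | Description |
|---|---|
| $K$, $m$ | Number of nodes, number of observed packets |
| $G_{i,j}$ | Time at which packet $i$ leaves node $j$ |
| $Y_{i,j}$, $S_{i,j}$, $T_{i,j}$ | Interarrival, service and system time |
| $\Omega_{i,j}$, $B_{i,j}$ | Extended waiting time, mark |
| $\Delta_i$ | PAoI of packet $i$ |
| $\mathcal E$, $\mathcal E^+$ | Error without and with a receiver clock |

## IV. Estimation at a single node

In this section we drop the node index, and write $\mathbf Y$ and $\mathbf Y'$ for the sequences of input and output gaps. The marks divide the packets into busy periods, each of which begins with a mark 0. A *Dyck path* is a path with steps $\pm1$ that starts and ends at 0 and is never negative.

**Definition 2.** Suppose that packet $i$ is the $k$-th of a busy period with $n$ packets. Let $L_i\ge0$ be the number of consecutive zeros at the start of $B_i,B_{i+1},\dots$. We set
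$$\hat T_i=\frac{1+q(n,k)}{\mu},\qquad \hat Y_i=\frac{\max(1,L_i)}{\mu}.$$
Here $q(n,1)=0$. For $k\ge2$, $q(n,k)$ is the mean height just after the $(k-1)$-th up-step of a uniform Dyck path with $n-1$ up-steps.

We call a variable *forward* if its conditional mean given $\mathbf Y$ is zero, and *backward* if its conditional mean given $\mathbf Y'$ is zero. In a tandem, forward variables of different nodes are orthogonal, and so are backward ones. This is the purpose of the next result.

**Theorem 3.** *Let $Z_i$ be either $T_i-\hat T_i$ or $Y_i'-\hat Y_i$. Then $Z_i=Z_i^{\rightarrow}+Z_i^{\leftarrow}$, where $Z_i^{\rightarrow}$ is forward, $Z_i^{\leftarrow}$ is backward, and both are functions of the input gaps and service times of the node. For finitely supported deterministic weights,*
$$\Big\|\sum_i\theta_iZ_i^{\rightarrow}\Big\|_2^2+\Big\|\sum_i\theta_iZ_i^{\leftarrow}\Big\|_2^2\le C\sum_i\theta_i^2.\tag{2}$$

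We construct the two decompositions and then prove (2).

### A. The system time

Let $Q_i$ be the number of packets that packet $i$ finds at the node. Service is memoryless, so $T_i-(1+Q_i)/\mu$ is forward. It remains to decompose $Q_i-q(n,k)$. This vanishes if $n\le2$, so let $N=n-1\ge2$.

Let $0=a_1<\dots<a_n$ and $d_1<\dots<d_n$ be the arrival and departure times in the busy period, measured from its start. Condition on all the marks and on the durations of all busy and idle periods. A cycle with $n$ packets and total duration $t$ has density $(\lambda\mu)^ne^{-\lambda t-\mu d_n}$. The interiors of the busy periods are therefore conditionally independent, and $(a_2,\dots,a_n,d_1,\dots,d_{n-1})$ is uniform subject to the two orderings and to $a_{r+1}<d_r$.

Reading arrivals as up-steps and departures as down-steps, the order of these $2N$ events is a uniform Dyck path $h$. Moreover, $Q_i=F(h)$ for a function with $0\le F\le N$ and mean $q=q(n,k)$.

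Let $\sigma_r$ exchange steps $r$ and $r+1$ if the result is a Dyck path, and do nothing otherwise. Let $P_t$ be the semigroup of the chain that applies each $\sigma_r$ at rate 1. This chain is irreducible and has the uniform stationary law. With $\Phi=\int_0^\infty(P_tF-q)\,dt$, we have
$$F-q=\sum_r(\Phi-\Phi\circ\sigma_r).\tag{3}$$

We bound these terms with Wilson's coupling [12]. At rate 2 for each $r$, a fair coin shared by two copies of the chain sets $h_r$ to the highest or lowest value allowed by its neighbors. This preserves the order $h\le h'$. The new height has mean
$$\tfrac12(h_{r-1}+h_{r+1})+\mathbf 1\{h_{r-1}=h_{r+1}=0\},$$
and the indicator is at least as large for the lower path. Hence the mean of $\sum_r\sin(\pi r/2N)(h_r'-h_r)$ decays at rate at least $2(1-\cos(\pi/2N))\ge2/N^2$.

For two paths related by one exchange, this sum starts at no more than 2, and it is at least $2/N$ while the copies differ. They thus differ at time $t$ with probability at most $Ne^{-2t/N^2}$. Integrating gives $|\Phi-\Phi\circ\sigma_r|\le n^4$.

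A nontrivial exchange swaps two consecutive events $a_p$ and $d_l$ with $l\le p-2$. Two such events are consecutive exactly when both lie in the interval
$$J_{pl}=\big(\max(a_{p-1},d_{l-1}),\ \min(a_{p+1},d_{l+1})\big),$$
where $d_0=0$ and $a_{n+1}=d_n$. We can then write (3) as
$$Q_i-q=\sum_{l\le p-2}\gamma_{pl}\,\mathbf 1\{a_p,d_l\in J_{pl}\}\operatorname{sgn}(d_l-a_p),\tag{4}$$
where $|\gamma_{pl}|\le n^4$ and $\gamma_{pl}$ depends only on the order of the other events.

Let $s_{pl}$ be the average of $\operatorname{sgn}(d-a_p)$ over $d\in J_{pl}$. In each term of (4), split
$$\operatorname{sgn}(d_l-a_p)=\big[\operatorname{sgn}(d_l-a_p)-s_{pl}\big]+s_{pl}.$$
Now condition also on all event times other than $a_p$ and $d_l$, in every busy period. The pair $(a_p,d_l)$ has constant density on $J_{pl}^2$.

- Fixing $a_p$ determines $\mathbf Y$, and the bracket integrates to zero over $d_l\in J_{pl}$. Its contribution is forward.
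- Fixing $d_l$ determines $\mathbf Y'$, and $s_{pl}$ integrates to zero over $a_p\in J_{pl}$. Its contribution is backward.

Each of the two resulting sums is at most $2n^6$ in absolute value.

### B. The output gap

Let $I_k=[-\Omega_k]^+$ be the idle time before packet $k$, and set
$$\zeta_k=I_k-I_{k+1}-\frac{1-B_{k+1}}{\mu}.$$
Since $Y_i'=S_i+I_i$ and $I_{i+L_i}=0$, telescoping gives
$$Y_i'-\hat Y_i=\Big(S_i-\frac1\mu\Big)+\sum_{k\ge i}\mathbf 1\{B_i=\dots=B_k=0\}\,\zeta_k.\tag{5}$$
The first term is forward.

On $\{B_k=0\}$, write $x=I_k$, $s=S_k$ and $y=Y_{k+1}$. Then $I_{k+1}=y-\min(s,y)$ and $1-B_{k+1}=\mathbf 1\{s\le y\}$. Expanding the products shows that $\zeta_k=\zeta_k^{\rightarrow}+\zeta_k^{\leftarrow}$, where
$$\zeta_k^{\rightarrow}=\min(s,y)-\frac{\mathbf 1\{s\le y\}}{\mu}+(1-\mu s)(x-y-\mu xy),$$
$$\zeta_k^{\leftarrow}=\mu\,(xs+xy-sy-\mu xsy).$$

The indicator in (5), $x$ and $y$ are determined by $\mathbf Y$ and the service times before $k$. The mean of $\zeta_k^{\rightarrow}$ over the exponential variable $s$ is zero. These contributions to (5) are therefore forward.

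For the other contributions, fix $t_1=x+s$, $t_2=x+y$, and all input gaps and service times except $Y_k,S_k,Y_{k+1}$. On $\{B_k=0\}$, this determines $\mathbf Y'$ and the earlier marks, and only the arrival instant of packet $k$ is free. The variable $x$ has conditional density proportional to $e^{\mu x}$ on $(0,\min(t_1,t_2))$. Moreover,
$$\zeta_k^{\leftarrow}e^{\mu x}=-\mu\,\frac{d}{dx}\Big[x(t_1-x)(t_2-x)e^{\mu x}\Big].$$
The bracket vanishes at both ends of the interval, so these contributions are backward. The moment bounds below justify summing over $k$.

### C. Weighted sums of the errors

If $B_{k+1}=\dots=B_{k+r}=1$, then $T_k+\sum_{l=k+1}^{k+r}(S_l-Y_l)>0$. By the Chernoff bound with exponent $\alpha/2$, this has probability at most $2\big(4\lambda\mu/(\lambda+\mu)^2\big)^r$. If $B_k=\dots=B_{k+r}=0$, then $S_l\le Y_{l+1}$ for $k\le l<k+r$, which has probability $(\mu/(\lambda+\mu))^r$.

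Let $R_i$ be the least $r$ such that both marks occur among $B_{i-r},\dots,B_i$ and also among $B_{i+1},\dots,B_{i+r}$. The two estimates give
$$\mathbb P(R_i>r)\le Ce^{-cr}.\tag{6}$$

The variables $Z_i^{\rightarrow}$ and $Z_i^{\leftarrow}$ constructed above are determined by the triples $(Y_k,S_k,\Omega_k)$ with $|k-i|\le R_i$. The sums of the absolute values of their terms are bounded by a fixed polynomial in $R_i$ and in the largest absolute entry of these triples. By (6) and the Cauchy–Schwarz inequality, their fourth moments are at most $C$.

Now resample $(Y_k,S_k)$. The triples before $k$ do not change. The two versions of $\Omega_{k+1},\Omega_{k+2},\dots$ are ordered, and they coincide after the first index at which the larger is nonpositive. This takes more than $r$ steps with probability at most $Ce^{-cr}$. Together with (6), this shows that $Z_i^{\rightarrow}$ and $Z_i^{\leftarrow}$ change with probability at most $Ce^{-c|i-k|}$. They have mean zero, so Lemma 1 gives (2). This proves Theorem 3. ∎

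## V. Upper bound for the tandem

By discarding the packets on one side of $i$, we may assume that $i$ is the first or last observed packet. This reduces $m$ by at most a factor of 2. We treat $i=m$. For $i=1$, the same proof applies after reflecting the weights $\theta$ below by $k\mapsto m+1-k$.

### A. The marks of all packets are available

The estimator averages over many packets in the middle of the route and over few near its ends. Let
$$\ell_j=\min\big(j,\ K+1-j,\ \lceil m/3\rceil\big),\qquad \theta_{k,j}=\frac1{\ell_j}\mathbf 1\{\ell_j\le m+1-k\le2\ell_j-1\}.$$
For each $j$ these weights sum to 1, and for $j=1$ and $j=K$ they are concentrated on packet $m$. Set $\eta_{k,j}=\sum_{l\ge k}(\theta_{l,j+1}-\theta_{l,j})$ for $j<K$, and $\eta_{k,K}=0$.

For $j<K$, summation by parts gives $\sum_k\eta_{k,j}Y_{k,j+1}=\sum_k(\theta_{k,j+1}-\theta_{k,j})G_{k,j}$. The following sum therefore telescopes:
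$$T_m=\sum_{j=1}^K\sum_k\big(\theta_{k,j}T_{k,j}+\eta_{k,j}Y_{k,j+1}\big).\tag{7}$$

If $\ell_j=\ell_{j+1}$, then $\eta_{\cdot,j}=0$. Otherwise the two widths are $\ell$ and $\ell+1$, and $\eta_{\cdot,j}$ has at most $\ell+1$ nonzero entries, each of size at most $2/(\ell+1)$. Hence
$$\sum_k(\theta_{k,j}^2+\eta_{k,j}^2)\le\frac5{\ell_j},\qquad\sum_k(\theta_{k,j}+|\eta_{k,j}|)\le3.\tag{8}$$

Apply Definition 2 at node $j$, and set
$$X_j=\sum_k\big(\theta_{k,j}\hat T_{k,j}+\eta_{k,j}\hat Y_{k,j}\big).$$
By (7), (8) and Theorem 3,
$$T_m-\sum_jX_j=\sum_jU_j^{\rightarrow}+\sum_jU_j^{\leftarrow}.$$
Here $U_j^{\rightarrow}$ and $U_j^{\leftarrow}$ are functions of the input gaps and service times of node $j$. They have second moments at most $C/\ell_j$, and
$$\mathbb E[U_j^{\rightarrow}\mid\mathbf Y_j]=0,\qquad\mathbb E[U_j^{\leftarrow}\mid\mathbf Y_{j+1}]=0.$$

Let $j<j'$. Conditioning on the source and on all nodes before $j'$ shows that $\mathbb E[U_j^{\rightarrow}U_{j'}^{\rightarrow}]=0$. Conditioning on $\mathbf Y_{j+1}$ and on the service times of all nodes after $j$ shows that $\mathbb E[U_j^{\leftarrow}U_{j'}^{\leftarrow}]=0$. Therefore
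$$\Big\|T_m-\sum_jX_j\Big\|_2^2\le C\sum_j\frac1{\ell_j}\le C\Big(\frac Km+\log K\Big).\tag{9}$$

### B. Only $m$ packets are observed

The variables $X_j$ may depend on unobserved marks. To remove this dependence, we use the following bound.

**Lemma 2.** *Fix $M$ consecutive packets. For each $j$, let $f_j$ be a function of their marks at node $j$, with $\|f_j\|_4\le A$. Then $\operatorname{sd}(\sum_jf_j)\le CM^2A\sqrt K$.*

*Proof.* Number the packets $1,\dots,M$. Their marks are functions of the vectors
$$\xi_0=(Y_{1,1},\dots,Y_{M,1}),\qquad\xi_l=(T_{0,l},S_{1,l},\dots,S_{M,l}),\quad1\le l\le K,$$
which are independent by Theorem 1.

If packet $k$ is not queued at any of the nodes $j_0,\dots,j_0+r-1$, then by (1)
$$Y_{k,j_0}+\sum_{j=j_0}^{j_0+r-1}(S_{k,j}-T_{k-1,j})>0.$$
These variables are independent, because $Y_{k,j_0}$ is a function of $Y_{k,1}$ and $(S_{k,j},T_{k-1,j})_{j<j_0}$. The Chernoff bound with exponent $\lambda/2$ shows that the probability is at most
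$$2\prod_j\Big(1-\frac{\lambda^2}{(2\mu_j-\lambda)^2}\Big)\le2e^{-cr}.$$

Resample $\xi_l$. This affects no node before $l$, and it leaves $T_{0,j}$ unchanged for $j>l$. Suppose that the two versions of $T_{k-1,j}$ agree for all $j\ge j_0$, where $j_0>l$. By (1), the two versions of $Y_{k,j}$ stay ordered from $j_0$ on. They merge after any node at which packet $k$ is queued in the version with the larger gap. From then on, $T_{k,j}$ and $B_{k,j}$ also agree.

By induction on $k$, $f_j$ is unchanged for $j>l+Mr$ provided that, in both versions, each packet $k$ is queued at some node in $(l+(k-1)r,\,l+kr]$. This condition fails with probability at most $4Me^{-cr}$. Lemma 1 then applies with $\sum_n\epsilon(n)^{1/4}\le CM^2$. ∎

For $n\ge0$, let $X_j^{(n)}$ be computed like $X_j$, after replacing the mark of each packet $k\notin[1-n,m+n]$ by $k\bmod2$. Then
$$\hat\Delta=\sum_jX_j^{(0)}\tag{10}$$
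depends only on $\mathcal B_m$ and the service rates.

Every packet $k$ with a nonzero weight at node $j$ lies in $[1,m]$, at distance at least $\ell_j-1$ from its complement. The replacement changes its estimates only if $R_k\ge\ell_j-1+n$. Both the old and the new estimates are at most $(R_k+3)/\mu_j$. By (6) and (8),
$$\|X_j-X_j^{(n)}\|_4\le Ce^{-c(\ell_j+n)}.\tag{11}$$

Each value of $\ell_j$ below $\lceil m/3\rceil$ occurs at most twice. By (11), these nodes contribute at most $C$ to $\operatorname{sd}\big(\sum_j(X_j-X_j^{(0)})\big)$.

For the remaining nodes, write $X_j-X_j^{(0)}=\sum_{n\ge0}(X_j^{(n+1)}-X_j^{(n)})$. Apply Lemma 2 for each $n$, with $M=m+2n+2$. These nodes contribute at most
$$C\sqrt K\sum_{n\ge0}(m+2n+2)^2e^{-c(m+n)}\le C\sqrt{K/m}.$$

Combining these bounds with (9) and $\Delta_m=T_m+Y_{m,1}$, we get
$$\operatorname{Var}(\Delta_m-\hat\Delta)\le C\Big(\frac Km+\log K\Big).$$
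Adding the constant $\mathbb E[\Delta_m-\hat\Delta]$ to $\hat\Delta$ gives an estimator with this mean square error. This proves the upper bound of Theorem 2. ∎

## VI. Lower bound for the tandem

We now shift the event times so as to change $\Delta_i$ while preserving everything that the receiver observes.

Let $V=\{0,\dots,m\}\times\{0,\dots,K\}$. Two sites are neighbors if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. We write $|x-y|$ for the graph distance and set $o=(i-1,0)$.

**Theorem 4.** *Let $K\ge8$, and let $\varphi:V\to[0,1]$ equal 1 within distance 2 of $o$ and 0 at all sites $(k,j)$ with $j\ge K-2$. Then*
$$\mathcal E^+(i,m)\ge\frac{c}{\mathcal D(\varphi)},\qquad\text{where}\quad\mathcal D(\varphi)=\sum_{\text{edges }xy}\big(\varphi(x)-\varphi(y)\big)^2.$$

For $k,j\ge1$, set $w_{k,0}=Y_{k,1}$, $w_{0,j}=T_{0,j}$ and $w_{k,j}=S_{k,j}$. By Theorem 1, these are independent exponentials with rates $r_x\le\mu_{\max}$. They are independent of $(Y_{k,K+1})_{k\le0}$, so that part of the observation can be ignored.

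With $G_{0,0}=0$, we have $G_x=w_x+G_{x^-}$ for $x\ne(0,0)$. Here $x^-$ is the site with the larger $G$ among those of $x-(1,0)$ and $x-(0,1)$ that lie in $V$. The marks determine $x^-$.

### A. A perturbation that preserves the marks

We would like to move $G_x$ at speed $\varphi(x)$, but neighboring events must move together whenever they coincide. For $z,x\in V$, let $\delta_z(x)$ be the minimum of $\sum|G_y-G_{y'}|$ over the edges of a path from $x$ to the set $\{y:|y-z|\ge3\}$. Write $\delta_z=\delta_z(z)$, and define
$$\chi_z(x)=\min\Big(1,\frac{\delta_z(x)}{\delta_z}\Big),\qquad\psi_x=\frac{\sum_z\varphi(z)\chi_z(x)}{\sum_z\chi_z(x)}.$$
The denominator is at least $\chi_x(x)=1$. The speed $\psi_x$ is an average of $\varphi$ within distance 2 of $x$. Hence $\psi_o=1$ and $\psi_{k,K}=0$ for all $k$.

If $\delta_z\le t$, some path of four distinct sites starting at $z$ has all its times within $t$ of each other. There are at most $6^3$ such paths. When the times are revealed in lexicographic order, each one after $G_{0,0}$ has conditional density at most $\mu_{\max}$. Therefore
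$$\mathbb P(\delta_z\le t)\le Ct^3,\qquad\mathbb E\,\delta_z^{-2}\le C.\tag{12}$$

As a function of $G\in\mathbb R^V$, $\delta_z(x)$ depends only on the sites within distance 3 of $z$, and its partial derivatives are at most 2 in absolute value. Let $\omega_x$ be the oscillation of $\varphi$ within distance 2 of $x$. Then, almost everywhere,
$$\Big|\frac{\partial\psi_x}{\partial G_y}\Big|\le4\,\omega_x\,\mathbf 1\{|x-y|\le5\}\sum_{|z-x|\le2}\frac1{\delta_z}.\tag{13}$$

To remove the singularities, put $\kappa=\min\big(1,[\min_z\delta_z/\varepsilon-1]^+\big)$ and $\tilde\psi=\kappa\psi$. The field $\tilde\psi$ is bounded and Lipschitz. Since $|\delta_z(x)-\delta_z(y)|\le|G_x-G_y|$ for neighbors, there is a finite $C_\varepsilon$ such that
$$|\tilde\psi_x-\tilde\psi_y|\le C_\varepsilon|G_x-G_y|\quad\text{for all neighbors }x,y.\tag{14}$$

For fixed $m$ and $K$, (12) gives $\mathbb E\kappa\to1$ and $\mathbb E|\nabla\kappa|^2=O(\varepsilon^{-2}\varepsilon^3)$ as $\varepsilon\to0$. Using also (13) and $\sum_x\omega_x^2\le C\mathcal D(\varphi)$, we obtain
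$$\limsup_{\varepsilon\to0}\ \mathbb E\sum_{x,y}\Big(\frac{\partial\tilde\psi_x}{\partial G_y}\Big)^2\le C\,\mathcal D(\varphi).\tag{15}$$

### B. From the perturbation to the estimation error

In the coordinates $w$, the perturbation is the vector field $u_x=\tilde\psi_x-\tilde\psi_{x^-}$. The two candidates for $x^-$ are neighbors, so (14) shows that $u$ is continuous where they tie. Thus $u$ is bounded and Lipschitz on the positive orthant. By (14) again, $u_x=0$ on the face $w_x=0$. Along $u$, the derivative of $G_x-G_y$ is $\tilde\psi_x-\tilde\psi_y$.

Write $\partial_x=\partial/\partial w_x$ and $\Lambda=\sum_x(r_xu_x-\partial_xu_x)$. Integration by parts has no boundary term, and gives
$$\mathbb E[f\Lambda]=\mathbb E[u\cdot\nabla f]\quad\text{for every Lipschitz }f.\tag{16}$$
We also have the standard identity
$$\mathbb E\Lambda^2=\mathbb E\sum_{x,y}\partial_xu_y\,\partial_yu_x.\tag{17}$$

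To check (17) for a smooth field with bounded derivatives, set $v_x=\sum_yu_y\partial_yu_x$. Taking $f=\Lambda$ in (16) gives
$$\mathbb E\Lambda^2=\sum_x\mathbb E\Big[r_xv_x-\sum_yu_y\,\partial_x\partial_yu_x\Big].$$
Since $v_x=0$ on $w_x=0$, we have $\mathbb E[r_xv_x]=\mathbb E[\partial_xv_x]$, and (17) follows. For our field, extend $u_x$ to be odd in $w_x$ and even in the other coordinates. Mollify with a kernel that is even in each coordinate, and pass to the limit by bounded convergence.

The sum in (17) is the trace of the squared Jacobian of $u$. For fixed marks, $w$ is a linear coordinate system for $G$ modulo constants, and $\tilde\psi$ is unchanged when a constant is added to $G$. The trace therefore equals
$$\sum_{x,y}\frac{\partial\tilde\psi_x}{\partial G_y}\,\frac{\partial\tilde\psi_y}{\partial G_x}\le\sum_{x,y}\Big(\frac{\partial\tilde\psi_x}{\partial G_y}\Big)^2.$$
By (15), $\limsup_{\varepsilon\to0}\mathbb E\Lambda^2\le C\mathcal D(\varphi)$.

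Next, $\Lambda$ is orthogonal to every square integrable function of the observations. By density, it is enough to consider a product of marks and of a bounded Lipschitz function of the receiver's gaps. The gaps have derivative zero along $u$, because $\tilde\psi_{k,K}=0$. Approximate each mark by $\min(1,[\Omega]^+/t)$. Since $\Omega$ is a difference between neighbors, (14) bounds the derivative of this function along $u$ by $C_\varepsilon\mathbf 1\{0<\Omega<t\}$. Letting $t\to0$ in (16) proves the orthogonality.

Finally, $u\cdot\nabla\Delta_i=\tilde\psi_{i,K}-\tilde\psi_o=-\kappa$. If $\Delta^*$ is the conditional mean of $\Delta_i$ given the observations, then
$$(\mathbb E\kappa)^2=\big(\mathbb E[(\Delta_i-\Delta^*)\Lambda]\big)^2\le\mathcal E^+(i,m)\;\mathbb E\Lambda^2.$$
Letting $\varepsilon\to0$ proves Theorem 4. ∎

### C. Choice of the profile

Consider the following two functions, each truncated to $[0,1]$:
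$$\varphi_1(k,j)=\frac{K-2-j}{K-4},\qquad\varphi_2(x)=\frac{\log\big((K-2)/|x-o|\big)}{\log\big((K-2)/2\big)}.$$
Both satisfy the assumptions of Theorem 4, with $\varphi_2(o)=1$. Their energies are
$$\mathcal D(\varphi_1)=\frac{2m+1}{K-4}\le\frac{6m}K,\qquad\mathcal D(\varphi_2)\le\frac{C}{\log^2K}\sum_{1\le|x-o|\le K}\frac1{|x-o|^2}\le\frac C{\log K}.$$
Thus $\mathcal E^+(i,m)\ge c\max(K/m,\log K)$, which completes the proof of Theorem 2. ∎

## VII. Design considerations

Theorem 2 tells the receiver how much history to keep. The error decreases as $1/m$ until $m$ is of order $K/\log K$. Storing more packets, waiting for later ones, or timing the deliveries then improves it by at most a constant factor.

### A. One packet and equal service rates

If the receiver uses only the case of the packet itself, the leading constant can be computed.

**Theorem 5.** *If $\mu_j=\mu$ for all $j$, with $\rho=\lambda/\mu$ and $\alpha=\mu-\lambda$, then as $K\to\infty$*
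$$\mathcal E(1,1)=\frac{K}{(2-\rho)\alpha^2}+O(1).$$

*Proof.* By Theorem 1, the positions of packets 0 and 1 form a Markov chain, started when packet 0 is generated. Packet 0 advances at rate $\alpha$. Packet 1 is generated at rate $\lambda$, and then advances at rate $\mu$ unless packet 0 is at the same node. The PAoI $\Delta_1$ is the sum of $2K+1$ holding times. Given the order $\mathcal O$ of the jumps, which determines $\mathcal B_1$, these are independent exponentials.

Exactly $\nu=\sum_jB_{1,j}$ holding times are spent with both packets at the same node. They have rate $\alpha$, and $\mathbb E\nu=\rho K$. Let $H$ count the holding times before packet 1 is generated or after packet 0 is delivered. These have rate $\mu$ or $\lambda$, so $H\le\mu\,\mathbb E[Y_{1,1}+Y_{1,K+1}\mid\mathcal O]$ and $\|H\|_2\le C$. All the others have rate $\mu+\alpha$.

It follows that $\mathbb E[\Delta_1\mid\mathcal O]$ is a function of $\nu$ up to an error bounded in $L^2$. Hence
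$$\mathcal E(1,1)=\mathbb E\operatorname{Var}(\Delta_1\mid\mathcal O)+O(1)=\frac{\rho K}{\alpha^2}+\frac{(2-\rho)K}{(\mu+\alpha)^2}+O(1).$$
Substituting $\alpha=\mu(1-\rho)$ gives the result. ∎

Since $\operatorname{Var}\Delta_1\sim K/\alpha^2$, the marks of one packet leave more than half of the variance on a long route, at every load. With the marks of $K$ packets, the fraction left is of order $(\log K)/K$.

### B. Unknown generation rate

**Corollary 2.2.** *For $K\ge8$, the estimator (10), which does not involve $\lambda$, satisfies*
$$\|\Delta_m-\hat\Delta\|_2^2\le C\Big(\frac Km+\log K+K^2e^{-cm}\Big).$$
*It therefore has the optimal order whenever $m\ge C\log K$.*

*Proof.* Combine (9) with (11) for $n=0$, using the triangle inequality. ∎

### C. Detection of age violations

**Corollary 2.3.** *Let $K\ge8$ and $1\le i\le m$. For any threshold $\tau$, the rule that declares $\Delta_i>\tau$ when $\mathbb E[\Delta_i\mid\mathcal B_m]>\tau$ is wrong with probability at most*
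$$C\Big(\frac1m+\frac{\log K}K\Big)^{1/3}.$$

*Proof.* Let $b=K/m+\log K$ and $t\ge1$. A wrong decision requires an estimation error above $t$, or $Y_{i,1}>t$, or $|T_i-\tau|\le2t$. By Theorem 2 and Chebyshev's inequality, the first two events have probability at most $Cb/t^2$. By Theorem 1 and the Berry–Esseen theorem, the third has probability at most $Ct/\sqrt K$. Take $t=(b\sqrt K)^{1/3}$. ∎

If $\tau$ is a fixed percentile of the PAoI, the fraction of missed violations and the probability of a false alarm thus both vanish as $m$ and $K$ grow.

## VIII. Conclusions and future work

The queuing cases used in [1] to organize a calculation contain almost all the information on the PAoI of a long route. For a stationary FCFS tandem of $K\ge8$ exponential nodes with a Poisson source and loads bounded away from 0 and 1, the marks of $m$ packets determine the PAoI with mean square error of order $K/m+\log K$, and no estimator has a smaller order. The same holds with a stable deterministic processor at the end.

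We have not determined the constant in front of $\log K$, or how it behaves as the load approaches 1. The proofs rely on exponential service and on the absence of cross traffic, and we do not know whether the logarithmic law holds without these assumptions. It would also be useful to know how much accuracy is lost if each packet reports only the number of nodes at which it was queued.
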